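\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\iip}[2]{\langle\!\langle #1,#2\rangle\!\rangle}

\begin{document}
\title{A short proof of the maximum principle for delayed forward-backward stochastic games with convex control sets and partial information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Zhuang's maximum principle and verification theorem for non-zero sum games under partial information. The state consists of a delayed forward equation and an anticipated backward equation driven by it. The filtration is Brownian, the control sets are convex, and the coefficients have bounded derivatives. The maximum principle is proved for payoffs whose gradients grow at most linearly. The verification theorem is proved under Zhuang's concavity, maximality and continuity conditions, for square-integrable adjoint solutions. One elementary inequality and its transpose solve the state and adjoint equations and give the only stability estimate needed. One identity then yields both theorems. We use no variational equation and quote no result on delayed or backward equations.
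\end{abstract}

\section{Introduction}

Backward stochastic differential equations (BSDEs) entered control theory as the adjoints of forward equations, see Bismut \cite{Bismut}. After the nonlinear theory of Pardoux and Peng \cite{PardouxPeng}, they were also used as state equations, and Peng \cite{Peng} obtained a maximum principle for forward-backward systems with a convex control set.

When the state depends on its past, the adjoint depends on its future. Peng and Yang \cite{PengYang} introduced such anticipated BSDEs and found their duality with delayed equations. Chen and Wu \cite{ChenWu} applied this duality to optimal control. Huang and Shi \cite{HuangShi} treated systems with both features, called anticipated forward-backward stochastic differential delayed equations (AFBSDDEs).

Zhuang \cite{Zhuang} studied a non-zero sum game for an AFBSDDE in which the players have partial information. The main results are a necessary condition and a sufficient condition for a Nash equilibrium \cite[Theorems 3.1 and 3.2]{Zhuang}. The proof of the first quotes well-posedness from \cite{ChenWu,PengYang} and estimates the perturbed state. It then introduces a variational AFBSDDE, uses the convergence of difference quotients to its solution to expand the payoff, and eliminates that solution by duality. The second result is proved by a separate duality computation. Recent work on related systems also passes through variational equations, see Yang and Guo \cite{YangGuo} and Cheng \cite{Cheng}.

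A shorter route is to express the increment of the payoff exactly through the Hamiltonian. This idea goes back to Rozonoer \cite{Rozonoer}, and it underlies sufficiency proofs of Mangasarian's type \cite{Mangasarian}, including the one in \cite{Zhuang}. The work closest to ours is that of Meng, Shi, and Tang \cite{MST}. They derive both optimality conditions from such a formula for a forward-backward control problem with observation noise and no delay, quoting the existence theorems and stability estimates. Related variational formulas for games appear in Mou and Yong \cite{MouYong} and Tang \cite{Tang}. We also borrow the view of a linear BSDE as the transpose of a forward equation, see \cite{Bismut}, Cl\'ement, Kohatsu-Higa, and Lamberton \cite{CKL}, L\"u and Zhang \cite{LuZhang}, and Backhoff and Silva \cite{BackhoffSilva}. The use of exponential weights is due to Bielecki \cite{Bielecki}.

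Our contribution is to combine these ideas into a short, complete proof of Zhuang's two theorems. It saves work in three places. First, the backward equations need no theory of their own. We bound forward integration and delay, and transposition gives the same bounds for backward integration and anticipation. One contraction argument then replaces the existence theorems and a priori estimates that both routes above require. Second, one identity serves both theorems, and the delayed and anticipated terms in it match by the definition of a transpose. The variational equation, its convergence lemma and the second duality computation disappear. Third, the passage to the limit in the maximum principle is dominated convergence for a scalar Taylor remainder, which does not even require continuous derivatives. From stochastic calculus we use only It\^o's isometry, the product rule and martingale representation.

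Section 2 states the game and solves the state equation. Section 3 proves the maximum principle under H1 and H2, and the verification theorem under H1, H3 and the conditions listed in Theorem \ref{suf}. We do not revisit the applications in \cite{Zhuang}.

\section{Preliminary results}

Fix $0<\delta<T$. Let $B=(W,\bar W)$ be a $(d+\bar d)$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\mathbb P)$, with augmented natural filtration $\{\F_t\}$ and $\F=\F_T$. We write $\sigma,z,k$ for the pairs $(\sigma,\bar\sigma),(z,\bar z),(k,\bar k)$ of \cite{Zhuang}. Vectors and matrices carry the Euclidean product $\ip{\cdot}{\cdot}$. The superscript $\tau$ denotes a transpose, and $C$ is a constant that may change from line to line.

Let $\LL$ be the Hilbert space of square-integrable progressive processes on $[0,T]$, of whatever dimension the context requires, with
\[
\iip{h}{h'}=\E\int_0^T\ip{h(t)}{h'(t)}\,dt,\qquad \|h\|^2=\iip hh .
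\]
Conditional expectations of square-integrable processes are taken in progressive versions.\footnote{These exist for any sub-filtration $\{\GG_t\}$. For $h(t)=1_{[r,s]}(t)\eta$, the martingale $\E[\eta|\GG_t]$ is $L^2$-continuous off a countable set, so it is a limit in $L^2(dt\otimes d\mathbb P)$ of adapted step processes. The general case follows by density. In particular, square-integrable measurable adapted processes may be taken progressive.} A \emph{solution} of a stochastic equation always means an It\^o process on $[0,T]$ whose $dt$- and $dB$-integrands belong to $\LL$.

Player $i\in\{1,2\}$ has a nonempty convex set $U_i\subseteq\R^{n_i}$ and a sub-filtration $\GG^i_t\subseteq\F_t$. A pair $v=(v_1,v_2)\in\LL$ is \emph{admissible} if each $v_i$ is $U_i$-valued and $\GG^i$-progressive. The state $(x,y,z)$ takes values in $\R^n\times\R^m\times\R^{m\times(d+\bar d)}$ and satisfies
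\begin{equation}\label{state}
\left\{
\begin{aligned}
dx&=b(t,x,x_\delta,v)\,dt+\sigma(t,x,x_\delta,v)\,dB,\\
-dy&=f(t,x,y,z,y_{\delta^+},v)\,dt-z\,dB,\qquad t\in[0,T],\\
x&=\xi\ \text{ on }[-\delta,0],\qquad y(T)=G(x(T)),\qquad y=\varphi\ \text{ on }(T,T+\delta].
\end{aligned}
\right.
\end{equation}
Here $x_\delta(t)=x(t-\delta)$ and $y_{\delta^+}(t)=\E[y(t+\delta)|\F_t]$. The path $\xi$ is deterministic and continuous, and $\varphi$ is square integrable. We put $\theta=(x,x_\delta,y,z,y_{\delta^+})$, and add a superscript $v$ to display the control.

\medskip
\textbf{H1.} The coefficients $b,\sigma,f$ are progressive and $G$ is $\F_T$-measurable. They are square integrable at the origin and differentiable in the state and control variables, with uniformly bounded derivatives.
\medskip

Define integration and delay on $\LL$ by
\[
Vw(t)=\int_0^tw_1\,ds+\int_0^tw_2\,dB\quad\text{for }w=(w_1,w_2),\qquad Sh(t)=h(t-\delta)1_{\{t\ge\delta\}}.
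\]
The Cauchy--Schwarz inequality and It\^o's isometry give
\begin{equation}\label{basic}
\E|Vw(t)|^2\le(1+T)\,\E\int_0^t|w|^2ds .
\end{equation}

We identify the transposes of $S$ and $V$ for $\iip\cdot\cdot$. A shift of the time variable gives
\[
S^*h(t)=\E[h(t+\delta)|\F_t]\,1_{\{t\le T-\delta\}}.
\]
For $\eta\in L^2(\Omega)$ and $g\in\LL$, the martingale representation $\eta+\int_0^Tg\,dt=Y(0)+\int_0^TZ\,dB$ provides the unique solution of
\begin{equation}\label{lin}
-dY=g\,dt-Z\,dB,\qquad Y(T)=\eta .
\end{equation}
If $X=X(0)+Vw$, the product rule for square-integrable It\^o processes reads
\begin{equation}\label{dual}
\E\ip{X(T)}{\eta}+\iip Xg=\ip{X(0)}{Y(0)}+\iip{w_1}{Y}+\iip{w_2}{Z}.
\end{equation}
When $\eta=0$ and $X(0)=0$, this says that $(Y,Z)=V^*g$. Hence \eqref{lin} is equivalent to
\[
(Y,Z)=R\eta+V^*g,
\]
where $R\eta$ is the solution for $g=0$. The linear map $R:L^2(\Omega)\to\LL$ is bounded by It\^o's isometry.

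\begin{lem}\label{fix}
Let $A$ be a bounded progressive matrix process. Let $F(t,\omega,\cdot)$ be progressive and uniformly Lipschitz, with $F(\cdot,\cdot,0)\in\LL$. For $h,c\in\LL$, each of the equations
\[
X=h+VF(X,S(AX),c),\qquad\qquad X=h+V^*F(X,S^*(AX),c)
\]
has a unique solution $X\in\LL$, and the map $(h,c)\mapsto X$ is Lipschitz.
\end{lem}

\begin{proof}
The norms $\|h\|_\beta=\|e^{\beta t/2}h\|$, $\beta\in\R$, are equivalent. For $\beta>0$, integrating \eqref{basic} against $e^{-\beta t}dt$ gives the first of the bounds
\[
\|Vw\|_{-\beta}\le\sqrt{(1+T)/\beta}\;\|w\|_{-\beta},\qquad \|Sh\|_{-\beta}\le\|h\|_{-\beta}.
\]
The second holds because $e^{-\beta t}$ decreases. The dual norm of $\|\cdot\|_{-\beta}$ for $\iip\cdot\cdot$ is $\|\cdot\|_\beta$. Therefore $V^*$ and $S^*$ satisfy the same bounds in $\|\cdot\|_\beta$.

Use $\|\cdot\|_{-\beta}$ for the first equation and $\|\cdot\|_\beta$ for the second. The right side is Lipschitz in $X$ with constant $O(\beta^{-1/2})$, which is at most $1/2$ for large $\beta$. So there is a unique fixed point. Two solutions with data $(h,c)$ and $(h',c')$ satisfy
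\[
\|X-X'\|_{\mp\beta}\le\tfrac12\|X-X'\|_{\mp\beta}+\|h-h'\|_{\mp\beta}+C\|c-c'\|_{\mp\beta},
\]
which proves the last assertion.
\end{proof}

\begin{theorem}\label{wp}
Under H1, system \eqref{state} has a unique solution for each admissible control. For admissible $u$ and $v$,
\begin{equation}\label{lip}
\|\theta^v-\theta^u\|+\|x^v(T)-x^u(T)\|_{L^2(\Omega)}+|y^v(0)-y^u(0)|\le C\|v-u\| .
\end{equation}
\end{theorem}

\begin{proof}
Put $\xi_0(t)=\xi(t-\delta)1_{\{t<\delta\}}$ and $\varphi_0(t)=\E[\varphi(t+\delta)|\F_t]1_{\{t>T-\delta\}}$. Then
\begin{equation}\label{shift}
x_\delta=Sx+\xi_0,\qquad y_{\delta^+}=S^*y+\varphi_0,
\end{equation}
and \eqref{state} becomes
\[
x=\xi(0)+V\big[(b,\sigma)(x,Sx+\xi_0,v)\big],\qquad
(y,z)=R\,G(x(T))+V^*f(x,y,z,S^*y+\varphi_0,v).
\]
Lemma \ref{fix} with $c=v$ solves the first equation and shows that $x$ is Lipschitz in $v$. So is the integrand $(b,\sigma)$, and hence so is $x(T)$, by \eqref{basic}. The lemma with $h=R\,G(x(T))$, $c=(x,v)$ and $A(y,z)=y$ does the same for $(y,z)$. The remaining terms of \eqref{lip} are covered by \eqref{shift} and $y(0)=\E[G(x(T))+\int_0^Tf\,dt]$.
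\end{proof}

Player $i$ maximizes the payoff
\[
J_i(v)=\E\Big[\int_0^Tl_i(t,x^v,y^v,z^v,v)\,dt+\Phi_i(x^v(T))+\gamma_i(y^v(0))\Big],
\]
where $l_i$ is progressive and $\Phi_i,\gamma_i$ are $\F_T$-measurable.

\medskip
\textbf{H2.} The functions $l_i,\Phi_i,\gamma_i$ are integrable at the origin and differentiable in the state and control variables. Their gradients grow at most linearly in these variables, uniformly in $(t,\omega)$.
\medskip

An admissible $u$ is a \emph{Nash equilibrium point} if, for every admissible $v$,
\[
J_1(v_1,u_2)\le J_1(u),\qquad J_2(u_1,v_2)\le J_2(u).
\]

\begin{remark}
H1 and H2 are the hypotheses of \cite{Zhuang} without continuity of the derivatives. Measurability and integrability at the origin are tacit there. They are needed for the existence theorems quoted in that paper and for the payoffs to be finite.
\end{remark}

\section{Maximum principle}

Fix an admissible control $u$, and let $\theta=\theta^u$ be its state. Define the Hamiltonian and its terminal counterpart by
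\[
H_i=l_i+\ip{q_i}{b}+\ip{k_i}{\sigma}-\ip{p_i}{f},\qquad \Psi_i=\Phi_i-\ip{p_i(T)}{G}.
\]
We regard $H_i$ as a random function of $(t,\theta,v)$ and $\Psi_i$ as a random function of $x$. Subscripts after $i$ denote gradients. Unless stated otherwise, $H_i$, $\Psi_i$, $\gamma_i$ and their gradients are evaluated at $(t,\theta(t),u(t))$, $x(T)$ and $y(0)$, respectively. The adjoint equation for $(p_i,q_i,k_i)$ is
\begin{equation}\label{adj}
\left\{
\begin{aligned}
dp_i&=-(H_{iy}+SH_{iy_{\delta^+}})\,dt-H_{iz}\,dB,& p_i(0)&=-\E\gamma_{iy},\\
-dq_i&=(H_{ix}+S^*H_{ix_\delta})\,dt-k_i\,dB,& q_i(T)&=\Psi_{ix}.
\end{aligned}
\right.
\end{equation}
This is the adjoint equation of \cite{Zhuang}, whose zero boundary values outside $[0,T]$ are built into $S$ and $S^*$. The expectation in $p_i(0)$ matters only if $\gamma_i$ is random, in which case it is needed for $p_i$ to be adapted.

Under H1 and H2, Lemma \ref{fix} gives \eqref{adj} a unique solution. Indeed, the first line is affine in $p_i$ and does not involve $(q_i,k_i)$. It has the first form in the lemma, with $Ap_i=-f_{y_{\delta^+}}^\tau p_i$. The second line then has the second form, with $h=R\Psi_{ix}$ and $A(q_i,k_i)=b_{x_\delta}^\tau q_i+\sigma_{x_\delta}^\tau k_i$. In both lines the linear coefficients are bounded and the free terms are square integrable.

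For another admissible control $v$, let $\Delta$ denote the value along $(\theta^v,v)$ minus the value along $(\theta,u)$. The processes $p_i,q_i,k_i$ are kept fixed in this difference.

\begin{lem}\label{incr}
Assume H1, and let $l_i,\Phi_i,\gamma_i$ be differentiable. Suppose that $(p_i,q_i,k_i)$ solves \eqref{adj} and that the terms of $J_i(u)$ and $J_i(v)$ are integrable. Then
\begin{equation}\label{id}
\begin{aligned}
J_i(v)-J_i(u)={}&\E\int_0^T\big[\Delta H_i-\ip{H_{i\theta}}{\Delta\theta}\big]dt\\
&+\E\big[\Delta\Psi_i-\ip{\Psi_{ix}}{\Delta x(T)}\big]+\E\big[\Delta\gamma_i-\ip{\gamma_{iy}}{\Delta y(0)}\big].
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Apply \eqref{dual} to the forward process $X=(\Delta x,p_i)$ and the backward process $Y=(q_i,\Delta y)$. After rearranging,
\begin{align*}
&\iip{H_{ix}+S^*H_{ix_\delta}}{\Delta x}+\iip{H_{iy}+SH_{iy_{\delta^+}}}{\Delta y}+\iip{H_{iz}}{\Delta z}\\
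&\qquad+\E\ip{\Psi_{ix}}{\Delta x(T)}+\E\ip{\gamma_{iy}}{\Delta y(0)}\\
&\quad=\iip{q_i}{\Delta b}+\iip{k_i}{\Delta\sigma}-\iip{p_i}{\Delta f}-\E\ip{p_i(T)}{\Delta G}.
\end{align*}
By \eqref{shift}, $S\Delta x=\Delta x_\delta$ and $S^*\Delta y=\Delta y_{\delta^+}$, so the first line is $\iip{H_{i\theta}}{\Delta\theta}$. By the definitions of $H_i$ and $\Psi_i$, the last line is $\E\int_0^T(\Delta H_i-\Delta l_i)\,dt+\E[\Delta\Psi_i-\Delta\Phi_i]$. Solving for $\E\int_0^T\Delta l_i\,dt+\E\Delta\Phi_i$ and adding $\E\Delta\gamma_i$ gives \eqref{id}.
\end{proof}

Write $\widehat H_{iv_i}(t)=\E[H_{iv_i}(t)|\GG_t^i]$ for the gradient as seen by player $i$.

\begin{theorem}[Maximum principle]\label{nec}
Assume H1 and H2. Let $u$ be a Nash equilibrium point, and let $(p_i,q_i,k_i)$ be the solution of \eqref{adj}. Then for $i=1,2$, outside one $dt\otimes d\mathbb P$-null set,
\[
\E\big[\ip{H_{iv_i}(t)}{a-u_i(t)}\,\big|\,\GG^i_t\big]=\ip{\widehat H_{iv_i}(t)}{a-u_i(t)}\le0\qquad\text{for all }a\in U_i .
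\]
\end{theorem}

\begin{proof}
Let $v_i$ be admissible for player $i$. Let $u^j$ be the pair $u$ with $u_i$ replaced by $u_i+2^{-j}(v_i-u_i)$, $j\ge1$. It is admissible because $U_i$ is convex. By \eqref{id},
\begin{equation}\label{quot}
0\ge2^j\big[J_i(u^j)-J_i(u)\big]=\iip{H_{iv_i}}{v_i-u_i}+2^j\,\E\Big[\int_0^Tr_j^{H}dt+r_j^{\Psi}+r_j^{\gamma}\Big].
\end{equation}
Each of the three remainders has the form
\[
r_j=\psi(\zeta+h_j)-\psi(\zeta)-\ip{\nabla\psi(\zeta)}{h_j},
\]
where $(\psi,\zeta)$ is $(H_i,(\theta,u))$, $(\Psi_i,x(T))$ or $(\gamma_i,y(0))$, and $h_j$ is the increment of $\zeta$ when $u$ is replaced by $u^j$. We treat them together, using the measure $dt\otimes d\mathbb P$ in the first case and $\mathbb P$ in the other two.

By \eqref{lip}, $\|h_j\|_{L^2}\le C2^{-j}$. Hence $N=\sum_j|h_j|$ belongs to $L^2$, and $h_j\to0$ almost everywhere. Since $\psi$ is differentiable, $\rho_j=r_j/|h_j|$ tends to $0$ almost everywhere, where $0/0=0$. Since $\zeta,p_i,q_i,k_i$ and $p_i(T)$ are square integrable, H1 and H2 give some $\kappa\in L^2$ with $|\nabla\psi(\zeta+h)|\le\kappa+C|h|$ for all $h$. Thus $|\rho_j|\le2\kappa+CN$ by the mean value theorem. Dominated convergence yields
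\[
2^j\|r_j\|_{L^1}\le2^j\|h_j\|_{L^2}\|\rho_j\|_{L^2}\le C\|\rho_j\|_{L^2}\longrightarrow0 .
\]
So \eqref{quot} gives
\[
\iip{\widehat H_{iv_i}}{v_i-u_i}=\iip{H_{iv_i}}{v_i-u_i}\le0 .
\]

Given $a\in U_i$, take $v_i=a$ on the $\GG^i$-progressive set $\{\ip{\widehat H_{iv_i}}{a-u_i}>0\}$ and $v_i=u_i$ elsewhere. The last inequality shows that this set is null. Let $a$ run through a countable dense subset of $U_i$ and use continuity in $a$ to conclude.
\end{proof}

\begin{remark}
In particular, $\widehat H_{iv_i}(t)=0$ almost everywhere on the set where $u_i(t)$ is interior to $U_i$.
\end{remark}

For the converse, concavity gives the remainders a sign, so no growth condition is needed. As in \cite{Zhuang}, we replace H2 by the following assumption.

\medskip
\textbf{H3.} The functions $l_i,\Phi_i,\gamma_i$ are differentiable in the state and control variables, and $\E\int_0^T|l_i(t,x^v,y^v,z^v,v)|\,dt<\infty$ for every admissible $v$.
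\medskip

H3 does not by itself ensure that the payoffs, the adjoint processes and the conditional expectations below exist. The statement in \cite{Zhuang} presupposes them, and we make this explicit. For $a\in U_i$, let $H_i^a(t)$ and $H^a_{iv_i}(t)$ denote $H_i(t)$ and $H_{iv_i}(t)$ with the argument $u_i(t)$ replaced by $a$.

\begin{theorem}[Verification theorem]\label{suf}
Assume H1 and H3. Let $u$ be admissible with finite payoffs, and let $(p_i,q_i,k_i)$ solve \eqref{adj}. Suppose that for $i=1,2$ and almost every $t$, the conditional expectations below exist and, almost surely,
\begin{itemize}
\item[(a)] $\E[H_i(t)|\GG_t^i]=\sup_{a\in U_i}\E[H_i^a(t)|\GG^i_t]$;
\item[(b)] $\E[H^a_{iv_i}(t)|\GG^i_t]$ is continuous at $a=u_i(t)$, that is, it tends to $\widehat H_{iv_i}(t)$ as $a\to u_i(t)$ in $U_i$;
\item[(c)] $H_i$ is concave in $(\theta,v_i)$ with the other player's control fixed as in $u(t)$, and $\Psi_i,\gamma_i$ are concave.
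\end{itemize}
Then $u$ is a Nash equilibrium point.
\end{theorem}

In \cite{Zhuang}, $\Phi_i$ is concave and $G(x)=M_Tx$ is linear. Then $\Psi_i$ is concave, so that case is included.

\begin{proof}
Fix $t$ at which (a)--(c) hold, and a countable dense set $Q\subseteq U_i$. Concavity gives $\ip{H^a_{iv_i}(t)}{a-u_i(t)}\le H_i^a(t)-H_i(t)$. By (a), almost surely,
\[
\ip{\E[H^a_{iv_i}(t)|\GG_t^i]}{a-u_i(t)}\le0\qquad\text{for all }a\in Q .
\]
We now use Minty's device \cite{Minty}. For fixed $\omega$ and $c\in U_i$, choose $a_j\in Q$ within distance $j^{-2}$ of $u_i(t)+(c-u_i(t))/j$. Put $a=a_j$, multiply by $j$ and let $j\to\infty$. By (b), almost surely,
\begin{equation}\label{foc}
\ip{\widehat H_{iv_i}(t)}{c-u_i(t)}\le0\qquad\text{for all }c\in U_i .
\end{equation}

Let $v$ be admissible and differ from $u$ only in component $i$. By (c), the last two brackets in \eqref{id} are nonpositive. In particular, $\Delta\Phi_i=\Delta\Psi_i+\ip{p_i(T)}{\Delta G}$ and $\Delta\gamma_i$ have integrable upper bounds. So either $J_i(v)=-\infty$, and there is nothing to prove, or Lemma \ref{incr} applies. In the latter case the first bracket $D=\Delta H_i-\ip{H_{i\theta}}{\Delta\theta}$ is integrable, and $D\le\ip{H_{iv_i}}{v_i-u_i}$ by (c). Since $v_i(t)-u_i(t)$ is $\GG^i_t$-measurable, \eqref{foc} gives
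\[
\E[D(t)|\GG_t^i]\le\ip{\widehat H_{iv_i}(t)}{v_i(t)-u_i(t)}\le0
\]
for almost every $t$. Hence $J_i(v)-J_i(u)\le\E\int_0^TD\,dt\le0$.
\end{proof}

\end{document}
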